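# MIP Models for Metric Connected Facility Location: An Integrality Gap of at Least 1.809

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollowitzer and Ljubić arranged ten directed mixed integer programming (MIP) models for the connected facility location problem (ConFL) into a hierarchy. We ask how good the models at the top of this hierarchy can be on rooted metric instances. The best lower bound on their integrality gap known to us is 1.463, inherited from uncapacitated facility location.

We raise this bound to 1.809 in their setting, where customers need not be available as nodes of the Steiner tree. If the tree may branch at every customer, we obtain 1.492, which still exceeds the gap of facility location. Both bounds hold with zero opening costs and for all ten models. They survive the addition of all valid inequalities that involve at most $|R|^{1/68}$ of the $|R|$ customers. We also determine the order of the trade-off between the cost components. If a factor $\lambda$ may be lost on the fractional tree and opening costs, the best factor on the fractional assignment cost is $1+\Theta(1/\lambda)$ as $\lambda\to\infty$. For facility location it is $1+2e^{-\lambda}$.

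**Keywords:** Connected Facility Location, Integrality Gaps, Common Flow Formulations, LP-relaxations.

## 1 Preliminary Discussion

A planner of a fiber-to-the-curb network places cabinets, links them to a central office, and attaches every subscriber to a cabinet. The *Connected Facility Location Problem* (ConFL) captures these three decisions. Exact methods for it depend on strong LP-relaxations.

Gollowitzer and Ljubić [5] distinguish "F" models, which connect the root to the open facilities, from "R" models, which connect it to the customers. They show that the "F" models have no constant integrality gap. For the "R" cut model with metric costs they quote the upper bound 8.55 of Swamy and Kumar [19]. They then strengthen both families by common flow variables. We prove a limit on what these models, and a large class of further inequalities, can achieve.

### 1.1 What Is Metric ConFL? - Problem Definition

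**Definition 1 (Metric ConFL).** An instance consists of disjoint sets $S$ of core nodes and $R$ of customers, facilities $F\subseteq S$ with opening costs $f_i\ge0$, a root $r\in F$, a metric $c$ on $S\cup R$, and a number $M\ge1$. Distinct nodes may have distance zero. A solution is a set $O\subseteq F$ with $r\in O$, together with a tree $T$ in the complete graph on $S$ that contains $O$. Its cost is
$$\sum_{i\in O}f_i+M\,c(T)+\sum_{j\in R}c(j,O).$$
We denote the minimum cost by $OPT$.

In the approximation literature the tree may usually pass through customers. This is the special case in which every customer has a *twin* in $S$ at distance zero. We call such instances *branching instances*.

Our lower bounds are $\rho_2=1.8093\ldots$ for metric instances and $\rho_1=1.4928\ldots$ for branching instances, where
$$\rho_2=1+2e^{-\rho_2/2},\qquad \rho_1=\tfrac12\Big(1+\sqrt{1+8/e}\Big).$$

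Section 2 reviews earlier work, and Section 3 recalls the models. In Section 4 we construct the instances and bound their optimal value. Section 5 provides the fractional solution and proves the lower bounds (Theorems 1 and 2). Section 6 shows that the resulting trade-off has the right order (Theorem 3).

## 2 Literature Review

**Upper Bounds** Gupta et al. [8] rounded an undirected cut relaxation of metric ConFL within a factor of 10.66. Primal-dual algorithms achieve 8.55 [19] and 6.55 [14]. The factors 4 of Eisenbrand et al. [3] and 3.19 of Grandoni and Rothvoß [6] are measured against the integer optimum. Further valid inequalities for ConFL are studied by Leitner et al. [15].

**Lower Bounds** The undirected relaxation loses a factor of 2 already on spanning trees. This says nothing about the directed models, which are exact on spanning trees. For these, the lower bounds we are aware of come from the first two special cases below.

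### 2.1 Related Problems

**Uncapacitated Facility Location (UFL)** The instances of Guha and Khuller [7] have gap $1.463\ldots$, and Li [16] gave a 1.488-approximation. The gap is now known to equal $1.463\ldots$; see Hajiaghayi, Mahdian and Mirrokni [9] and the work on $k$-median that they build on. A factor $\lambda\ge1$ on the opening cost permits a factor $1+2e^{-\lambda}$ on the assignment cost [2, 9]. This curve was introduced as a lower bound by Jain et al. [13]. Our balancing of building cost against uncovered customers follows [7, 13].

**Steiner Trees** The gap of the bidirected cut relaxation is at least $6/5$ [20] and at most 1.898 [17]. Common flow variables are due to Polzin and Daneshmand [18].

**Group Steiner Trees** Zosin and Khuller [21] and Halperin et al. [10] showed that flows to different terminals or groups can share capacity much better than the branches of a tree can. We need this effect in a metric that also determines the assignment costs. We obtain it from the stability of threshold functions under small perturbations, a phenomenon studied in [1].

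## 3 MIP Formulations for Metric ConFL

Let $A_S$ contain both orientations of every edge on $S$, and let $A_R=F\times R$. There is a variable $x_{uv}\in[0,1]$ for every arc and a variable $z_i\in[0,1]$ for every facility. All models minimize the sum of the *building cost* and the *assignment cost*,
$$B(x,z)=M\sum_{uv\in A_S}c_{uv}x_{uv}+\sum_{i\in F}f_iz_i,\qquad C(x)=\sum_{ij\in A_R}c_{ij}x_{ij}.$$
We write $\upsilon_{LP}(\cdot)$ for the optimal value of an LP-relaxation.

### 3.1 Cut and Common Flow Formulations

**Cuts towards Customers** The model $CUT_R$ has the constraints
$$\sum_{uv\in A_S:\,u\notin W,\,v\in W}x_{uv}\ \ge \sum_{i\in W\cap F}x_{ij}\qquad \forall\, W\subseteq S\setminus\{r\},\ j\in R, \tag{1}$$
$$\sum_{i\in F}x_{ij}=1\quad\forall j\in R,\qquad x_{ij}\le z_i\quad\forall ij\in A_R,\qquad z_r=1. \tag{2}$$

**Common Flows towards Customers** The model $CF_R$ requires (2) and a unit flow $\varphi^j$ from $r$ to every customer $j$. For every pair $j\ne k$ it requires a vector $\bar\varphi^{jk}$ with
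$$0\le\bar\varphi^{jk}\le\min(\varphi^j,\varphi^k),\qquad \varphi^j+\varphi^k-\bar\varphi^{jk}\le x. \tag{3}$$
The net outflow of $\bar\varphi^{jk}$ over core arcs must be at most 1 at $r$ and at most 0 at every other core node.

**Common Flows towards Facilities** The model $CF_F$ requires (2) and a core flow of value $z_i$ from $r$ to every facility $i\neq r$. Every pair of facilities $i,l$ is subject to the same conditions as above, with the bound 1 at the root replaced by $\min(z_i,z_l)$.

Every other model of [5] has an LP value of at most $\max\{\upsilon_{LP}(CF_F),\upsilon_{LP}(CF_R)\}$, by Lemmas 6, 7, 9 and 10 of that paper.

### 3.2 A Common Strengthening

Call a 0/1 vector $(x,z)$ *feasible* if it satisfies (2) and every open facility can be reached from $r$ along selected core arcs. A linear inequality is *valid* if all feasible vectors satisfy it. It *involves* customer $j$ if some $x_{ij}$ has a nonzero coefficient.

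**Definition 2.** For $t\ge1$, the relaxation $ALL_t$ consists of:

- the constraints of both $CF_F$ and $CF_R$;
- all valid inequalities that involve at most $t$ customers, with arbitrary coefficients on core arcs and facilities;
- the additional constraints of the branch-and-cut algorithm in [5]. These say that in-degree is at most out-degree on $S\setminus F$, core nodes have in-degree at most one, no arc enters $r$, and $x_{uv}+x_{vu}\le1$.

The second group contains (1). Thus $ALL_t$ is at least as strong as $CUT_R$, and its value is at least that of every model in [5].

## 4 A Family of Instances

The core of our instances is a Hamming graph with very short edges. Its nodes are called *hubs*, and each hub carries a pendant facility. A customer gives every hub a score and is adjacent to the facilities of the high-scoring hubs. The flow to a customer can raise its score at every step, so moving between hubs is almost free in the LP. A short tree, however, hardly changes the scores of most customers. To serve new customers it has to buy long edges.

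Throughout Sections 4 and 5, $t$ is a sufficiently large odd integer, and
$$n=t^{28},\qquad q=2t^{67},\qquad D=2t^{19},\qquad \varepsilon=t^{-16}.$$
We have not optimized the exponents. Let $Y$ be binomially distributed with parameters $n$ and $1/2$. Let $\tau$ be the smallest integer for which $\gamma:=\Pr[Y\ge\tau]\le t^{-2}$. Since $\Pr[Y=h]\le n^{-1/2}=t^{-14}$ for all $h$, we have
$$\tfrac12t^{-2}\le\gamma\le t^{-2}.$$

We use two standard inequalities.

- *Harris* [11]: decreasing events of independent bits satisfy $\Pr[\bigcap_l E_l]\ge\prod_l\Pr[E_l]$.
- *Hoeffding* [12]: a sum of $N$ independent variables, each confined to an interval of length $d$, exceeds its mean by $y$ or more with probability at most $\exp(-2y^2/(Nd^2))$. The same bound holds for the lower tail and for sampling without replacement.

### 4.1 Hubs and Customers

Let $U=\{1,\dots,q\}^n$ be the set of hubs. In the Hamming graph $H$, two hubs are adjacent if they differ in exactly one coordinate. A set of hubs is *connected* if it induces a connected subgraph of $H$.

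A *pattern* is a matrix $a\in\{0,1\}^{n\times q}$. It gives hub $u$ the *score* $a(u)=\sum_{l=1}^n a_{l,u_l}$, and it defines the set $N(a)=\{u\in U: a(u)\ge\tau\}$. A pattern is *balanced* if each row has exactly $q/2$ ones. In that case the score of a uniformly random hub is distributed as $Y$, so $|N(a)|=\gamma|U|$.

For $K\subseteq U$, let $Q(K)$ be the probability that $N(a)\cap K=\emptyset$ when the entries of $a$ are independent fair bits.

**Lemma 1.** *If $K$ is a union of $s\le t^3$ connected sets and $|K|\le D$, then $Q(K)\ge e^{-\gamma s}-3/t$.*

*Proof.* Choose one representative in each of the $s$ sets, and let $\theta=t^{10}$. For a hub $u$, the event $a(u)<\tau-\theta$ is decreasing. Its probability is at least $1-\gamma-\theta t^{-14}=1-\gamma-t^{-4}$. By Harris' inequality, it holds for all representatives with probability at least
$$(1-\gamma-t^{-4})^s\ \ge\ e^{-\gamma s}-s\,(t^{-4}+\gamma^2/2)\ \ge\ e^{-\gamma s}-2/t.$$

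A hub $v\in K$ differs from its representative $u$ in at most $D$ coordinates. Hence $a(v)-a(u)$ is a sum of at most $D$ independent variables in $[-1,1]$ with mean zero. It exceeds $\theta$ with probability at most $\exp(-\theta^2/(2D))=e^{-t/4}$. The probability that this happens for some $v\in K$ is at most $De^{-t/4}\le1/t$. If all representatives score below $\tau-\theta$ and no such deviation occurs, then all of $K$ scores below $\tau$. □

**Lemma 2.** *There are balanced patterns $a^1,\dots,a^q$ whose sets $N_j=N(a^j)$ have the following properties:*

*a) $|N_j\cap N_k|\le2\gamma^2|U|$ for all $j\ne k$, and*

*b) every $K\subseteq U$ with $|K|\le D$ is disjoint from $N_j$ for at least $(Q(K)-2/t)\,q$ indices $j$.*

*Proof.* Draw $q$ balanced patterns independently and uniformly. We show that each property fails with probability $o(1)$ as $t\to\infty$.

a) Fix $j\neq k$. Let $(1/4+\beta_l)q$ be the number of columns in which row $l$ of both patterns has a one. This number is hypergeometric, with $q/2$ draws and mean $q/4$. Therefore
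$$\Pr\big[|\beta_l|>t^{-33}\big]\le2\exp(-4qt^{-66})=2e^{-8t}.$$
There are at most $nq^2$ triples $(j,k,l)$, so with probability $1-o(1)$ all of them have $|\beta_l|\le t^{-33}$.

Assume this, and let $u$ be a uniformly random hub. The pairs $(a^j_{l,u_l},a^k_{l,u_l})$ are independent over $l$. The $l$-th pair has total variation distance $2|\beta_l|$ from two independent fair bits. Hence $\Pr[u\in N_j\cap N_k]\le\gamma^2+2nt^{-33}=\gamma^2+2t^{-5}\le2\gamma^2$.

b) Fix $K$. The event $N_j\cap K=\emptyset$ depends on at most $D$ entries of each row. These entries are a sample without replacement from $q/2$ zeros and $q/2$ ones. A sample with replacement repeats an item with probability at most $D^2/(2q)$, and this bounds the total variation distance from independent fair bits. The event therefore has probability at least
$$Q(K)-\frac{nD^2}{2q}=Q(K)-\frac1t.$$
By Hoeffding's inequality, b) fails for $K$ with probability at most $\exp(-2q/t^2)=\exp(-4t^{65})$. The number of sets $K$ is at most $(q^n+1)^D=\exp(O(t^{47}\log t))$. □

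### 4.2 The Instances and Their Optimal Value

**Example 1.** Fix constants $b\in(0,1]$ and $m>0$, independent of $t$, and take the patterns of Lemma 2. The customers are $R=\{1,\dots,q\}$. The facilities are the root $r$ and one node $u^*$ for every hub $u$. The core is $S=F\cup U$. Let $c$ be the shortest path metric of the graph $\Gamma$ with the following edges:

| Edge | Present for | Length |
|---|---|---|
| $\{r,u\}$ | $u\in U$ | $2$ |
| $\{u,v\}$ | edges of $H$ | $\varepsilon$ |
| $\{u,u^*\}$ | $u\in U$ | $b$ |
| $\{u^*,j\}$ | $j\in R,\ u\in N_j$ | $1$ |

All opening costs are zero, and $M=m\gamma q$, which is at least 1 for large $t$. We call this instance $I_2$. The branching instance $I_1$ is obtained by adding a twin of every customer to $S\setminus F$.

The index $\kappa$ of $I_\kappa$ is the length a tree must spend to reach a new region of $H$.

**Lemma 3.** *For $\kappa\in\{1,2\}$, the instance $I_\kappa$ satisfies*
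$$\frac{OPT}{q}\ \ge\ 1+\min_{w\ge0}\big\{mw+2be^{-w/\kappa}\big\}-\frac{10}{t}.$$

*Proof.* Every customer has distance at least 1 from every facility. Suppose that $u\notin N_j$. A path in $\Gamma$ from $j$ to $u^*$ begins with an edge of length 1 to another facility. It needs at least two more edges, one at each of the two facilities, and both have length at least $b$. So $c(j,u^*)\ge1+2b$. Also $c(j,r)\ge3\ge1+2b$.

Consider a solution whose tree $T$ has length $\ell$, and put $w=\gamma\ell$. The tree costs $M\ell=qmw$. If $\ell>t^3$, then $mw>mt/2\ge2b$. The claim follows in this case, because the minimum is at most $2b$.

Now let $\ell\le t^3$. We construct $s\le\ell/\kappa$ connected subgraphs of $\Gamma$, called *pieces*. They avoid the root and the customers, have total length at most $\ell$, and together contain all open facilities other than $r$.

*Case $\kappa=2$.* Delete from $T$ all edges of length at least 2. There are at most $\ell/2$ of them, and they include all edges at $r$. Apart from $\{r\}$, at most $\ell/2$ components remain. Replace each remaining edge by a shortest path in $\Gamma$. Such a path joins two core nodes and has length less than 2, so it visits neither $r$ nor a customer. Each component yields one piece.

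*Case $\kappa=1$.* Identify the twins with their customers, and replace every edge of $T$ by a shortest path in $\Gamma$. The union is a connected subgraph that contains $r$ and has length at most $\ell$. Delete $r$ and all customers from it, and take the components as pieces. Each piece was joined to a deleted node by an edge of length at least 1. These edges are distinct, so $s\le\ell$.

In both cases, mapping $u^*$ to $u$ turns each piece into a connected set of hubs. The union $K$ of these sets satisfies $|K|\le s+\ell/\varepsilon\le D$. By Lemmas 1 and 2, at least $(e^{-\gamma s}-5/t)q$ customers have $N_j\cap K=\emptyset$. Each of them pays at least $1+2b$. Since $\gamma s\le w/\kappa$, the solution costs at least $q\,(mw+1+2be^{-w/\kappa}-10/t)$. □

## 5 Polyhedral Analysis

### 5.1 A Fractional Solution

An *arc of $H$* is either orientation of an edge of $H$. Put
$$p=\frac1{\gamma|U|},\qquad \xi=\frac{4p}{q\sqrt n}.$$
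For both $I_1$ and $I_2$, define $(x,z)$ by $z_r=1$ and
$$x_{ru}=\frac{t+1}{|U|},\qquad x_{uv}=(t+1)\xi,\qquad x_{uu^*}=z_{u^*}=p,\qquad x_{u^*j}=p. \tag{4}$$
Here $u$ ranges over the hubs, $uv$ over the arcs of $H$, and $j$ over the customers with $u\in N_j$. All other variables are zero.

There are fewer than $nq|U|$ arcs of $H$, and $\varepsilon\sqrt n=t^{-2}$. Hence
$$C(x)=q,\qquad B(x,z)\le m\gamma q\Big(2(t+1)+\frac{4(t+1)}{\gamma t^2}+\frac b\gamma\Big)\le mq\Big(b+\frac7t\Big). \tag{5}$$

**Lemma 4.** *For every customer $j$ and every $u\in N_j$ there is a random directed path $P_{j,u}$ from $r$ to $u$, consisting of a root arc followed by arcs of $H$, with the following property. If $u$ is uniform in $N_j$, then $P_{j,u}$ contains each arc $rv$, $v\in U$, with probability $1/|U|$, and each arc of $H$ with probability at most $\xi$.*

*Proof.* Let $\pi_h=\Pr[Y=h]$ and $U_h=\{u:a^j(u)=h\}$, so that $|U_h|=\pi_h|U|$. A hub in $U_h$ has $(n-h)q/2$ neighbors in $U_{h+1}$ and $hq/2$ neighbors in $U_{h-1}$. Define
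$$\Phi_h=\Pr[Y\le h]-\Pr[Y\le h\mid Y\ge\tau]=\Pr[Y>h\mid Y\ge\tau]-\Pr[Y>h].$$
Then $\Phi_{-1}=\Phi_n=0$, and
$$0\le\Phi_h\le\gamma^{-1}\min\{\Pr[Y\le h],\Pr[Y>h]\}. \tag{6}$$

Send $1/|U|$ units from $r$ to each hub. For $0\le h<n$, spread $\Phi_h$ units evenly over the arcs from $U_h$ to $U_{h+1}$. The net inflow of $U_h$ is
$$\pi_h+\Phi_{h-1}-\Phi_h=\Pr[Y=h\mid Y\ge\tau],$$
and its hubs share this amount equally. So every hub of $N_j$ absorbs $p$ units, and flow is conserved at all other hubs. The flow is acyclic. Decompose it into paths, and draw $P_{j,u}$ from the paths ending at $u$ in proportion to their weights.

It remains to bound the flow on an arc of $H$. Sum the identity $(2k-n)\pi_k=(n-k+1)\pi_{k-1}-(n-k)\pi_k$ over $k>h$. Together with $\mathbb E[2Y-n]=0$, this gives
$$(n-h)\pi_h=\mathbb E\big[(2Y-n)\mathbf 1_{Y>h}\big]=\mathbb E\big[(n-2Y)\mathbf 1_{Y\le h}\big].$$
Recall that $n$ is odd. For $h\ge(n-1)/2$ we have
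$$\mathbb E[2Y-n\mid Y>h]\ \ge\ \mathbb E[2Y-n\mid Y>n/2]\ =\ \mathbb E|2Y-n|.$$
For smaller $h$, symmetry gives $\mathbb E[n-2Y\mid Y\le h]\ge\mathbb E|2Y-n|$. The variable $2Y-n$ has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality, $\mathbb E|2Y-n|\ge\sqrt{n/3}\ge\sqrt n/2$. Thus
$$(n-h)\pi_h\ge\tfrac12\sqrt n\,\min\{\Pr[Y\le h],\Pr[Y>h]\}.$$
By (6), an arc from $U_h$ to $U_{h+1}$ carries
$$\frac{\Phi_h}{\pi_h|U|(n-h)q/2}\le\frac{4}{\gamma|U|q\sqrt n}=\xi.\qquad\square$$

**Lemma 5.** *Let $J\subseteq R$ with $|J|\le t$. There is a random feasible vector whose expectation agrees with (4) on all core arcs, on all facilities, and on all assignment arcs into $J$.*

*Proof.* Call a hub *shared* if it lies in at least two of the sets $N_j$, $j\in J$, and *idle* if it lies in none. Let $U'$ be the set of shared hubs. By Lemma 2a,
$$p|U'|\le\binom t2\cdot2\gamma<1.$$
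Since $p|N_j|=1$, each set $N_j\setminus U'$ is nonempty. We proceed in four steps.

1. Choose at most one shared hub $u$, each with probability $p$. Every $j\in J$ with $u\in N_j$ takes this hub.
2. Every remaining $j\in J$ takes a uniformly random hub of $N_j\setminus U'$.
3. If $j$ has taken $u$, select a copy of $P_{j,u}$ drawn with fresh randomness and the arcs $uu^*$ and $u^*j$, and open $u^*$. Open $r$ and assign all customers outside $J$ to it.
4. With probability $p$, do all of the following. Select a uniformly random spanning tree of $H$, directed away from a uniformly random hub $v$. Select the arc $rv$. For every idle hub $u$, select $uu^*$ and open $u^*$.

The result is feasible. A customer $j\in J$ reaches Step 2 with probability $1-p|N_j\cap U'|=p|N_j\setminus U'|$. It therefore takes each hub of $N_j$ with probability exactly $p$.

A shared hub can be taken only in Step 1, and any other non-idle hub can be taken by only one customer. Together with Step 4, this shows that each facility $u^*$ is opened, and each arc $uu^*$ is selected, with probability exactly $p$.

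By Lemma 4, an arc $ru$ is selected with probability at most $(t+p)/|U|\le x_{ru}$. Since $H$ is edge-transitive, its random spanning tree contains a given edge with probability at most $2/(n(q-1))\le\xi/p$. So an arc of $H$ is selected with probability at most $t\xi+\xi$. Selecting further core arcs preserves feasibility, and all values in (4) are at most 1. We may therefore add core arcs at random until their probabilities equal these values. □

**Lemma 6.** *The point (4) satisfies all constraints of $ALL_t$, for suitable values of the flow variables.*

*Proof.* *Inequalities involving at most $t$ customers.* Apply Lemma 5 to the customers involved and take expectations.

*The model $CF_F$.* Take the random feasible vector of Lemma 5 with $J=\emptyset$. In each outcome, fix an arborescence of selected arcs that is rooted at $r$ and contains all open facilities. Let the flow to an open facility be its path in this arborescence, and let the flow to a closed facility be zero. Let the common flow of two open facilities be the common initial segment of their paths, and let all other common flows be zero. The constraints of $CF_F$ hold in each outcome. They define a convex set, so they hold for the expectations. The flow constraints contain no assignment variables, and (4) satisfies (2).

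*The model $CF_R$.* For $u\in N_j$, let $\psi^{j,u}$ be $p$ times the expected incidence vector of the path $P_{j,u}$ extended by $uu^*$. Let $\varphi^j$ be the sum of three vectors:

- the vector $\sum_{u\in N_j}\psi^{j,u}$;
- the vector with value $p$ on the arcs $u^*j$, $u\in N_j$;
- the circulation with value $\xi$ on every arc of $H$.

This is a unit flow from $r$ to $j$. For $j<k$ put
$$\bar\varphi^{jk}=\bar\varphi^{kj}=\sum_{u\in N_j\cap N_k}\psi^{j,u}.$$
This is a nonnegative combination of paths from $r$ with total weight at most 1, so the net outflow conditions hold. We check (3) for each type of arc.

- On an arc $ru$, we have $\bar\varphi^{jk}\le1/|U|=\varphi^j=\varphi^k$, and $2/|U|\le x_{ru}$.
- On an arc of $H$, we have $\bar\varphi^{jk}\le\xi\le\varphi^j,\varphi^k\le2\xi$, and $4\xi\le(t+1)\xi$.
- On an arc $uu^*$, both flows lie in $\{0,p\}$ and $\bar\varphi^{jk}$ equals their minimum. So $\varphi^j+\varphi^k-\bar\varphi^{jk}\le p$.
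- On an assignment arc, $\bar\varphi^{jk}=0$ and at most one of the two flows is positive. That flow equals $x$ there.

All three vectors vanish on the remaining arcs.

*The additional constraints.* At a hub, the arcs of $H$ contribute equally to in-degree and out-degree. The other contributions are $(t+1)/|U|$ to the in-degree and $p\ge t^2/|U|$ to the out-degree. No arc of positive value enters the root or a twin. Finally, $|U|=q^n$ grows faster than any polynomial in $t$, so all in-degrees of core nodes are below $1/2$. This implies the two remaining families. □

### 5.2 Lower Bounds for the Full Hierarchy

For $\kappa\in\{1,2\}$ and $\lambda>0$ define
$$\mu_\kappa(\lambda)=\begin{cases}1+2e^{-\lambda/\kappa},&\lambda\le\kappa,\\[2pt] 1+\dfrac{2\kappa}{e\lambda},&\lambda\ge\kappa.\end{cases}$$

**Theorem 1.** *Let $\kappa\in\{1,2\}$, $\lambda>0$ and $\mu<\mu_\kappa(\lambda)$. For all sufficiently large odd $t$ there are a metric instance with zero opening costs and $|R|\le t^{68}$, and a point $(x,z)$ of $ALL_t$, such that*
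$$OPT>\lambda\,B(x,z)+\mu\,C(x).$$
*For $\kappa=1$ the instance is a branching instance.*

*Proof.* Take $I_\kappa$ with
$$b=\min\{1,\kappa/\lambda\},\qquad m=\frac{2b}{\kappa}e^{-\lambda b/\kappa}.$$
It has $2t^{67}\le t^{68}$ customers. The convex function $mw+2be^{-w/\kappa}$ has derivative zero at $w=\lambda b$, and $1+2be^{-\lambda b/\kappa}=\mu_\kappa(\lambda)$. Lemma 3 therefore gives
$$OPT\ge q\,\big(\lambda mb+\mu_\kappa(\lambda)-10/t\big).$$
The point (4) belongs to $ALL_t$ by Lemma 6. By (5),
$$\lambda B(x,z)+\mu C(x)\le q\,\big(\lambda mb+\mu+7\lambda m/t\big).$$
The claim follows for large $t$. □

**Theorem 2.** *For every $t$, the integrality gap of $ALL_t$, and hence that of every model of [5], is*

*a) at least $\rho_2>1.809$ on metric instances, and*

*b) at least $\rho_1>1.492$ on branching instances.*

*Both bounds hold with zero opening costs, and remain true if $t$ is allowed to be as large as $|R|^{1/68}$.*

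*Proof.* The function $\mu_\kappa$ is decreasing, and $\rho_\kappa$ is its fixed point. So every $\rho\in(0,\rho_\kappa)$ satisfies $\rho<\mu_\kappa(\rho)$. Theorem 1 with $\lambda=\mu=\rho$ gives, for all large odd $t$, an instance with $|R|\le t^{68}$ and $OPT>\rho\cdot\upsilon_{LP}(ALL_t)$. Decreasing $t$ only weakens the relaxation. □

## 6 Rounding Framework

Theorem 1 shows that the excess assignment cost cannot decay faster than $1/\lambda$. We now show that $CUT_R$ already attains this rate.

Fix a metric instance and a point $(x,z)$ of the LP-relaxation of $CUT_R$. Put
$$L=\sum_{uv\in A_S}c_{uv}x_{uv},\qquad C_j=\sum_{i\in F}c_{ij}x_{ij}.$$
By (1), (2) and the max-flow min-cut theorem, each customer $j$ has a random simple core path $P_j$ that starts at $r$, ends at facility $i$ with probability $x_{ij}$, and uses each arc $uv$ with probability at most $x_{uv}$. The path is trivial if $i=r$.

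### 6.1 A Starting Solution

The next lemma is a version of the filtering argument of Gupta et al. [8]. We include the proof because we need the three bounds separately. It uses the following result of Goemans and Bertsimas [4]. If nonnegative edge capacities in a metric give capacity at least 1 to every cut separating two terminals, then a minimum spanning tree on the terminals costs at most twice as much as the capacities.

**Lemma 7.** *There are a set $O_0\subseteq F$ containing $r$ and a spanning tree $T_0$ on $O_0$ such that*
$$c(T_0)\le8L,\qquad\sum_{i\in O_0}f_i\le2\sum_{i\in F}f_iz_i,\qquad c(j,O_0)\le10C_j\quad\forall j\in R.$$

*Proof.* Scan the customers in order of nondecreasing $C_j$. Make $j$ a *center* if $c(j,r)>4C_j$ and $c(j,k)>8C_j$ for all earlier centers $k$. The balls of radius $4C_j$ around the centers are disjoint and do not contain $r$.

By Markov's inequality, the facilities within distance $2C_j$ of $j$ carry at least half of its assignment. For each center $j$, let $i_j$ be the cheapest of them. Let $O_0$ consist of $r$ and all $i_j$. The bound on the opening cost follows from $x_{ij}\le z_i$ and the disjointness of the balls. A center $j$ is within $2C_j$ of $i_j$. Any other customer $j$ is within $4C_j$ of $r$, or within $8C_j+2C_k\le10C_j$ of some $i_k$.

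For a center $j$, define $y_j(v)=\min\{2C_j,(4C_j-c(j,v))_+\}$. This function vanishes at $r$, and it equals $2C_j$ at the end of $P_j$ with probability at least $1/2$. Hence
$$\sum_{uv\in A_S}x_{uv}\,|y_j(u)-y_j(v)|\ge C_j.$$
The functions $y_j$ are 1-Lipschitz and have disjoint supports. If $y_j(u)>0$ and $y_k(v)>0$ for centers $j\ne k$, then
$$y_j(u)+y_k(v)\le c(j,k)-c(j,u)-c(k,v)\le c_{uv}.$$
So $\sum_j|y_j(u)-y_j(v)|\le c_{uv}$ on every arc. It follows that the values $C_j$ of the centers sum to at most $L$.

Give each core edge $\{u,v\}$ the capacity $x_{uv}+x_{vu}$. For each center $j$ and each facility $i\neq i_j$, add capacity $x_{ij}$ to the edge $\{i,i_j\}$. This costs at most $3C_j$ per center, so the total cost is at most $4L$. The capacities support a unit flow from $r$ to each $i_j$. By [4], a minimum spanning tree on $O_0$ has length at most $8L$. □

### 6.2 Sampling along the Core

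**Theorem 3.** *For every metric instance, every point $(x,z)$ of the LP-relaxation of $CUT_R$, and every $\lambda>8$,*
$$OPT\le\lambda\,B(x,z)+\Big(1+\frac{80}{\lambda-8}\Big)C(x).$$

*Proof.* Let $\sigma=(\lambda-8)/2$ and start from the solution of Lemma 7. Put $d_i=c(i,O_0)$. Call a facility *cheap* if $f_i<Md_i$, and *expensive* otherwise. Opening $i$ and joining it to $O_0$ costs at most $2Md_i$ in the first case and at most $2f_i$ in the second.

Regard each core arc $uv$ as a segment of length $c_{uv}$. The point at position $s$ on it has distance $\min\{s+c(u,i),\,c_{uv}-s+c(v,i)\}$ from a node $i$. The distances from one point to two nodes $i,i'$ sum to at least $c(i,i')$. If there are cheap facilities, let each point be *owned* by the nearest one, with ties broken in a fixed order.

For a cheap facility $i$, let $L_i$ be the total length that it owns, where length on the arc $uv$ is weighted by $x_{uv}$. Then $\sum_iL_i\le L$. Define
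$$\omega_i=\sigma L_i/d_i\ \text{ for cheap } i,\qquad \omega_i=\sigma z_i\ \text{ for expensive } i.$$
Independently for each $i\in F$, with probability $1-e^{-\omega_i}\le\omega_i$, open $i$ and join it to $O_0$. The expected building cost, including the starting solution, is at most $(8+2\sigma)B(x,z)=\lambda B(x,z)$.

Fix a customer $j$ and let $\Delta=c(j,O_0)$, so that $\Delta\le10C_j$ and $\Delta\le c(j,r)$. If $\Delta\le C_j$, then $j$ pays at most $C_j$. Otherwise let $C_j<h<\Delta$, and let $F_h$ be the set of facilities within distance $h$ of $j$. Every $i\in F_h$ has $d_i\le2\Delta$.

Suppose that $P_j$ ends at a cheap facility $i$ with $c_{ij}<h$. The path has length at least $c(j,r)-c_{ij}>h-c_{ij}$. Consider its final portion of length $(h-c_{ij})/2$. Each point of this portion is within $(h-c_{ij})/2$ of $i$, and therefore also of its owner $i'$. So $c(i,i')\le h-c_{ij}$, which gives $i'\in F_h$. Averaging over $P_j$ yields
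$$\sum_{i'\in F_h\text{ cheap}}\omega_{i'}\ \ge\ \frac{\sigma}{2\Delta}\sum_{i'\in F_h\text{ cheap}}L_{i'}\ \ge\ \frac{\sigma}{4\Delta}\sum_{i\text{ cheap}}x_{ij}(h-c_{ij})_+.$$
An expensive facility $i\in F_h$ has $\omega_i\ge\sigma x_{ij}\ge\frac{\sigma}{4\Delta}x_{ij}(h-c_{ij})_+$. Adding the two contributions, we obtain
$$\sum_{i\in F_h}\omega_i\ \ge\ \frac{\sigma}{4\Delta}\sum_{i\in F}x_{ij}(h-c_{ij})_+\ \ge\ \frac{\sigma(h-C_j)}{4\Delta}.$$

Thus $j$ pays more than $h$ with probability at most $\exp(-\sigma(h-C_j)/(4\Delta))$, and it never pays more than $\Delta$. Integrating over $h$, its expected assignment cost is at most
$$C_j+\frac{4\Delta}{\sigma}\le\Big(1+\frac{80}{\lambda-8}\Big)C_j.$$
Summing over the customers completes the proof. □

**Corollary 1.** *Consider any one of the relaxations $CUT_R$, $CF_R$ and $ALL_t$. Let $\mu^*(\lambda)$ be the smallest $\mu$ such that $OPT\le\lambda B(x,z)+\mu C(x)$ holds for all metric instances and all points of the relaxation. For $\lambda>8$,*
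$$\frac{4}{e\lambda}\ \le\ \mu^*(\lambda)-1\ \le\ \frac{80}{\lambda-8}.$$
*On branching instances the same holds with $2/(e\lambda)$ on the left.*

*Proof.* Combine Theorems 1 and 3. □

## 7 Conclusion

On metric instances, the bound 8.55 quoted in [5] cannot be lowered below 1.809 for any model of the hierarchy. Common flows do not change this, and neither do arbitrary valid inequalities on up to $|R|^{1/68}$ customers. Even when the tree may branch at customers, the gap is strictly larger than that of facility location. Connectivity also changes the form of the trade-off. The excess assignment cost decays like $1/\lambda$, whereas for facility location it decays exponentially.

We have not determined the exact gap, and we make no claim about hardness of approximation. The instances are very large, so the results are consistent with the small gaps observed in the experiments of [5]. Our fractional solution lets the route to a facility depend on the customer being served. Extended formulations that forbid this dependence are not covered by Theorem 2, and they are natural candidates for a smaller gap.
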